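\documentclass[12pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\title{Classification-Based Separations for Neural Networks\\ with Arbitrary Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-linearity in the output neuron can make a depth 2 network exponentially stronger: Safran and Lee showed that it makes the indicator of a Euclidean ball easy to approximate. Thus depth separations for regression need not hold for classification, and the known exponential separations for classification restrict the activation function or the weights. We prove one that restricts neither. Label $m+1$ concentric shells in the $d$-dimensional unit ball with alternating signs. A depth 3 ReLU network of size $\mathrm{poly}(d,m)$ computes the labels. We show that for $m\ge d^3$, a depth 2 network with a monotone output activation needs width $m^{\Omega(d)}$ to classify the shells without error. This holds even if every hidden neuron has its own locally integrable activation and the weights and margin are arbitrary, and it is optimal up to the constant in the exponent. We also show that polynomial width suffices if and only if $m=O(\log d)$. The main new tool is a localization principle, which bounds the growth of any sum of ridge functions on some large affine disc in terms of the number of terms and the dimension alone.
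\end{abstract}

\section{Introduction}

Many functions on $\R^d$ are now known to have small approximating networks of depth 3 but not of depth 2 \citep{ES,Dan,SS,VJOB,SRV,BGO,Saf,ZR}. These separations concern regression, with a shallow network whose output neuron is linear. A classifier passes that output through a threshold or a sigmoid, and only has to get a sign right. Safran and Lee \citep{SL} showed how much this can matter. With a linear output, approximating a ball indicator to inverse-polynomial accuracy can take exponential width. With a clipped ReLU at the output, polynomially many random features suffice. The reason is that an average of random ridge functions is nearly radial, and it only needs to cross zero at the correct radius.

Many of the standard hard functions are radial, so one may wonder whether their hardness comes from the linear output. The usual proofs do not help, since they compare the values of the network with those of the target, and the values of a classifier may differ by any factor from one region to the next. Lower bounds from circuit complexity do apply to signs, but they depend on the type of gate. They must, because on any finite set a single neuron with a suitable activation fits all labelings. This leaves the following question:
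\begin{quote}
\emph{Is there a classification problem that is easy for depth 3, yet requires exponential width at depth 2 for every activation function, with no assumption on the weights or the margin?}
\end{quote}
We show that there is, and that the simplest extension of the ball indicator, namely concentric shells with alternating labels, is an example. We also find the number of shells at which the phenomenon of \citep{SL} ends. Both directions start from ideas in that paper. The upper bound thresholds a radial average of random features. The lower bound writes the input as a sum of two independent vectors, which turns a radial target into a function of an inner product. Most of our work goes into making this second idea apply when only signs are known.

The next two subsections list our results and compare them with earlier work. Sec.~\ref{sec:main} gives the setting and the main theorems. Sec.~\ref{sec:lower} presents the three steps of the lower bound, and Sec.~\ref{sec:upper} presents the upper bounds. Full proofs are in the appendices.

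\subsection{Our Contributions}
\begin{itemize}
\item We give a radial classification problem in the unit ball that a depth 3 ReLU network of width $O(d^3)$ solves, and for which depth 2 requires width $d^{\Omega(d)}$. The hidden activations, the weights and the monotone output activation are arbitrary (Thm.~\ref{thm:sep}).
\item We show that the least width $W$ that classifies $m+1$ shells satisfies $\ln W=\Theta(m+\ln d)$ for $m\le\sqrt d$ and $\ln W=\Theta(d\ln m)$ for $m\ge d^3$. It is polynomial in $d$ exactly when $m=O(\log d)$ (Thm.~\ref{thm:main}).
\item We prove that every continuous sum of $r$ ridge functions has a large affine disc on which its maximum is at most $2^{r^2+O(d)}$ times its mean absolute value near the center (Proposition~\ref{prop:loc}). This replaces the usual assumption of bounded weights.
\item We deduce that for any $d^{cd}$ prescribed directions, there are two distributions in the unit ball whose supports are $\Omega(d^{-3})$ apart and whose marginals in all these directions are identical (Corollary~\ref{cor:marg}).
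\end{itemize}

\subsection{Related Work}

\textbf{Separations with a Linear Output.} Eldan and Shamir \citep{ES} separated depth 2 from depth 3 under a heavy-tailed distribution. Daniely \citep{Dan} did so on a product of spheres, assuming exponentially bounded weights. Safran and Lee \citep{SL} applied his method to ball indicators through the sum of two independent unit vectors, a device that also appears in \citep{SES,VS}. Weight bounds on compact domains have since been removed by Safran \citep{Saf}, who obtains a hierarchy for ReLU networks of all depths on domains of exponential radius, and by Zhu and Ren \citep{ZR}. The latter handle arbitrary square-integrable ridge functions, using a linear map that sends each of them to a matrix of rank at most one. We also send ridge functions to matrices of low rank. However, their theorem bounds a correlation in terms of the $L_2$ norm of the network, and this does not constrain its sign.

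\textbf{Lower Bounds for Classifiers.} Telgarsky's separation \citep{Tel} covers classification, but it needs semi-algebraic gates and a growing gap in depth. On the Boolean cube, exponential lower bounds for depth 2 were proved under restrictions on the weights or the margin \citep{FKL,MCPZ,MB}. The strongest result we know of with unrestricted weights is a recent bound of $2^{\Omega(d^{1/12})}$ for depth 2 threshold circuits computing the inner product, as reported by Tomar \citep[reference 14 there]{Tom}. It extends to ReLUs, and unlike ours it holds on average. For depth 2 sigmoid networks with unrestricted weights and no margin, Li et al.\ \citep{LRWW} point out how hard explicit Boolean lower bounds are to obtain, and prove $\Omega(d/\log d)$. Our theorem uses correctness on a set with non-empty interior, so it gives no Boolean bound. In return it covers all activations, and its rate $d^{\Omega(d)}$ exceeds the $2^d$ neurons that always suffice on the cube. We know of no earlier superpolynomial separation of depth 2 from depth 3 for classification with arbitrary activations and weights.

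\textbf{Tools.} Mixed differences that annihilate sums of ridge functions are classical \citep{Pin}, as is the compatibility of ridge functions with polynomials on a ball \citep{LS,Pet}. We construct a polytope by a variant of the variational proof of Minkowski's existence theorem \citep{Sch}. Our last step adapts Forster's sign-rank argument \citep{For} to a partially specified matrix. The duality behind Corollary~\ref{cor:marg} is familiar from tomography \citep{FLRS}.

\section{Preliminaries and Main Results}\label{sec:main}

\subsection{Notation and Terminology}

We write $[r]=\{1,\ldots,r\}$. Norms are Euclidean, $B^d$ is the closed unit ball of $\R^d$, and $B_E$ is the closed unit ball of a subspace $E$. The symbol $\avg$ denotes the mean under the uniform distribution on the indicated ball. A function of two arguments has \emph{rank} at most $R$ if it can be written as $\sum_{i=1}^R\alpha_i(x)\beta_i(y)$.

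A \emph{ridge sum} of width $r\ge1$ is a function
\[
N(x)=\sum_{j=1}^r g_j(\ip{u_j,x}),
\]
where the \emph{directions} $u_j$ are unit vectors and the \emph{profiles} $g_j:\R\to\R$ are locally integrable. We call it continuous if its profiles are. A depth 2 network with $r$ hidden neurons and a linear output is a ridge sum, since the weights and biases can be absorbed into the profiles. The restriction of a continuous ridge sum to an affine subspace is again one, of the same width. A term that becomes constant may be given any direction.

For $d\ge2$ and an integer $m\ge1$, define the shells and the two classes
\[
S_i=\big\{x\in B^d:\ \big|m\norm{x}^2-i\big|\le\tfrac14\big\}\quad(0\le i\le m),\qquad
X_+=\bigcup_{i\text{ even}}S_i,\qquad X_-=\bigcup_{i\text{ odd}}S_i.
\]
The classes are at distance at least $1/(4m)$. We say that $N$ \emph{separates the shells} if $N(x)>N(x')$ for almost every $(x,x')\in X_+\times X_-$. Let $W(d,m)$ be the least width of a ridge sum that does so.

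This definition accounts for every monotone output activation $\phi$. Indeed, if $\phi\circ N$ is above some threshold almost everywhere on $X_+$ and at most that threshold almost everywhere on $X_-$, then $N$ or $-N$ separates the shells.

\subsection{Main Results}

Our first theorem answers the question from the introduction.

\begin{theorem}\label{thm:sep}
There is a universal $c>0$ such that the following holds for all $d\ge2$ and $m=d^3$.
\begin{itemize}
\item Let $N$ be a ridge sum and let $\phi:\R\to\R$ be monotone. If $\phi\circ N>0$ almost everywhere on $X_+$ and $\phi\circ N\le0$ almost everywhere on $X_-$, then $N$ has width at least $d^{cd}$.
\item Some ReLU network with two hidden layers of width $O(d^3)$, weights bounded by $\mathrm{poly}(d)$ and a linear output equals $1$ on $X_+$ and $-1$ on $X_-$.
\end{itemize}
\end{theorem}

It is a consequence of the following bounds, which cover any number of shells.

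\begin{theorem}\label{thm:main}
There are universal $c_1,c_2,c_3>0$ such that for all $d\ge2$ and $m\ge1$ we have $W(d,m)\ge d$ and
\[
c_1\exp\Big(c_2\min\Big\{m,\ (md)^{1/3},\ d\ln\Big(\frac m{d^2}+2\Big)\Big\}\Big)
\le W(d,m)\le\min\big\{de^{c_3m},\ (2m+1)^{d-1}\big\}.
\]
In particular:
\begin{itemize}
\item $\ln W(d,m)=\Theta(m+\ln d)$ for $m\le\sqrt d$, and $\ln W(d,m)=\Theta(d\ln m)$ for $m\ge d^3$.
\item For a sequence $m=m(d)$, the width $W(d,m)$ is bounded by a polynomial in $d$ if and only if $m=O(\log d)$.
\end{itemize}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}. Some condition on $\phi$ is necessary: $\norm{x}^2$ is a ridge sum of width $d$, and $\cos(\pi m\norm{x}^2)$ has the required signs.

The results have two limitations. First, the lower bound is for classification without error, up to a null set. It rules out uniform approximation, but it gives no lower bound on the size of the error probability. Second, the bounds on $\ln W$ do not match throughout $\sqrt d<m<d^3$. For example, at $m=d$ they are $\Omega(d^{2/3})$ and $O(d)$. We have made no effort to optimize constants.

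Since the profiles are unrestricted, the lower bound has an exact dual form.

\begin{corollary}\label{cor:marg}
For any unit vectors $u_1,\ldots,u_r$ with $r<W(d,m)$, there are random vectors $Z_+\in X_+$ and $Z_-\in X_-$ such that $\ip{u_j,Z_+}$ and $\ip{u_j,Z_-}$ have the same distribution for every $j\in[r]$.
\end{corollary}

\subsection{The Normal Form Used}

It is convenient to work with pointwise inequalities. Call a continuous ridge sum $N$ \emph{alternating} if for every integer $i$,
\begin{equation}\label{eq:alt}
(-1)^iN(x)>0\qquad\text{whenever }\norm{x}\le\tfrac9{10}\text{ and }\big|m\norm{x}^2-i\big|\le\tfrac15.
\end{equation}
This property passes to restrictions to linear subspaces.

\begin{lemma}\label{lem:smooth}
If a ridge sum of width $r$ separates the shells, then there is an alternating ridge sum of width $r$.
\end{lemma}

\section{Lower Bounds for Classifying Concentric Shells}\label{sec:lower}

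The plan is to average $N(x+y)$ against non-negative polynomial kernels in $x$ and in $y$. This produces a matrix of low rank. If the kernels are concentrated enough, the matrix inherits the signs of $N$, and those signs force a high rank. The difficulty is that polynomial kernels have tails. Where $N$ is very small, the average may be determined by distant regions where it is very large. The first two subsections overcome this, and the third completes the argument.

\subsection{Ridge Sums Have Bounded Growth on Some Disc}

On a fixed ball, the growth of a ridge sum cannot be bounded in terms of its width, as $e^{Ax_1}$ shows for large $A$. This example is constant on hyperplanes, however. The next proposition finds a substitute for these hyperplanes in general.

\begin{proposition}\label{prop:loc}
Let $N$ be a continuous ridge sum of width $r$ on $\R^d$, with $d$ even. Let $n$ be an integer with $16n\le d\le256n^2$, and suppose that $d=16n$ or $16n\ge22\ln(rd)$. Let
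\[
0<\delta\le1,\qquad 0<\tau\le\frac{r^{-2/d}\sqrt d}{10^5\,n}.
\]
Then there are an $n$-dimensional subspace $E$ and a point $z\in E^\perp$ such that $z+\tau B_E\subseteq\frac12B^d$ and
\[
\avg_{y\in\delta\tau B_E}|N(z+y)|\ \ge\ 2^{-r^2-32n}\max_{y\in\tau B_E}|N(z+y)|.
\]
\end{proposition}

For the proof (Appendix~\ref{app:loc}) we build a convex body in which every section orthogonal to one of the $u_j$ contains a large ellipsoid. We start at a point where $|N|$ is maximal on this body. A mixed difference identity then moves us toward the ellipsoids, at the cost of a factor $2^{r^2}$. The angles between the directions play no role, so nearly parallel neurons with large cancelling weights need no separate treatment.

\subsection{Bounded Growth Produces a Low-Rank Sign Representation}

The factor $2^{r^2}$ is affordable, because only its logarithm enters the rank.

\begin{proposition}\label{prop:rank}
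Let $n\ge2$ be even, let $\Delta\ge20$ and $K\ge0$ be integers, and put $\delta=1/\Delta$. Let $H$ be a continuous ridge sum of width $r$ on $\R^n$ with $\max_{B^n}|H|\le1$ and $\avg_{\delta B^n}|H|\ge2^{-K}$. Then there is a function $M$ on $\frac14B^n\times\frac14B^n$, of rank at most
\[
6r\Delta^3(K+r^3\Delta+3n\Delta),
\]
with the following property. If $x+y\ne0$, $s\in\{\pm1\}$, and $sH(w)>0$ for all $w$ with $\big|\norm{w}-\norm{x+y}\big|\le10\delta$, then $sM(x,y)>0$.
\end{proposition}

In the proof (Appendix~\ref{app:rank}), mixed differences carry the mass of $H$ from the center to some point of every circle around the origin. Adding $2\Delta$ rotated copies of $H$ spreads this mass along the circles without changing any radial sign. We then evaluate the result at a sum of two independent vectors, as in \citep{SL}, but drawn from a ball rather than a sphere.

\subsection{The Shells Have Large Sign-Rank}

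Because of the gaps between the shells, only some entries of our matrix have a known sign. Two residue classes of the inner product turn out to be enough.

\begin{proposition}\label{prop:forster}
Let $q$ be an odd prime. Let $M$ be a real matrix indexed by $\mathbb F_q^k\times\mathbb F_q^k$, with $M_{ab}>0$ when $\ip{a,b}=0$ and $M_{ab}<0$ when $\ip{a,b}=(q-1)/2$. Then $M$ has rank at least $\frac12q^{k/2-1}$.
\end{proposition}

The three propositions combine into the following bound, from which the lower bound of Thm.~\ref{thm:main} follows by choosing $n$ and $q$. Both statements of this subsection are proved in Appendix~\ref{app:sign}.

\begin{proposition}\label{prop:param}
Let $n\ge200$ be even, let $q\ge11$ be prime, and let $d$ be even with $16n\le d\le256n^2$. Suppose that $d=16n$ or $q=11$, and that $md\ge10^{12}n^3q^2$. Then every alternating ridge sum on $\R^d$ has width greater than $q^{n/16}$.
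\end{proposition}

\section{Classifying Concentric Shells Using Random Features}\label{sec:upper}

With few shells, the mechanism of \citep{SL} continues to work. With many shells, the lower bound shows that a polynomial classifier is already optimal, up to the constant in the exponent.

\begin{proposition}\label{prop:upper}
For all $d\ge2$ and $m\ge1$ we have $W(d,m)\le de^{O(m)}$ and $W(d,m)\le(2m+1)^{d-1}$. Moreover, a depth 2 ReLU network of width $d^{3/2}e^{O(m)}$ separates the shells.
\end{proposition}

The proof is in Appendix~\ref{app:upper}. It uses random cosine features \citep{RR}, whose expectation we arrange to change sign at $m$ prescribed radii; see \citep{SES} for related approximations of radial functions. By the last assertion, the condition $m=O(\log d)$ also characterizes polynomial width when the activation is fixed to be the ReLU.

\appendix

\section{Proofs from Sec.~\ref{sec:main} -- Main Results}\label{app:main}

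We use two elementary facts throughout. First, let $N$ be a ridge sum and let $v_j\perp u_j$ for all $j$. The difference operator in direction $v_j$ annihilates the $j$-th term, and these operators commute. Hence
\begin{equation}\label{eq:diff}
\sum_{S\subseteq[r]}(-1)^{|S|}N\Big(x+\sum_{j\in S}v_j\Big)=0\qquad\text{for all }x.
\end{equation}
Second, given $r$ lines through the origin of a plane, some unit vector makes an angle of at least $\pi/(2r)$ with each of them, and $\sin(\pi/(2r))\ge1/r$.

\subsection{Proof of Lemma~\ref{lem:smooth}}

Let $N$ separate the shells, and let $\psi$ be a smooth probability density supported in $\frac1{50m}B^d$. Then $N*\psi$ is a continuous ridge sum with the same directions, since each profile is convolved with a marginal of $\psi$.

Let $X'_+$ and $X'_-$ be the sets of points appearing in (\ref{eq:alt}) with $i$ even and odd, respectively. Both are compact and non-empty. Moving such a point by at most $1/(50m)$ keeps it in $B^d$ and changes $m\norm{x}^2$ by less than $1/20$, so it stays in $S_i$. Thus for all $x\in X'_+$ and $x'\in X'_-$,
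\[
(N*\psi)(x)-(N*\psi)(x')=\iint\big(N(x-y)-N(x'-y')\big)\psi(y)\psi(y')\,dy\,dy'>0.
\]
By compactness, $\min_{X'_+}N*\psi>\max_{X'_-}N*\psi$. Subtracting an intermediate constant from one profile gives (\ref{eq:alt}). \qed

\subsection{Proof of Thm.~\ref{thm:main}}

The following lemma will handle bounded dimensions.

\begin{lemma}\label{lem:plane}
The width $r$ of an alternating ridge sum on $\R^d$, $d\ge2$, satisfies $r\ge d$ and $r>(m/10)^{1/4}$.
\end{lemma}

\begin{proof}
If $r<d$, then $N$ is constant on some line through the origin. This is impossible, since $N(0)>0$ and $N(x)<0$ when $m\norm{x}^2=4/5$.

Now suppose $m\ge10r^4$, and restrict $N$ to a plane. Put $i=\lceil m/8\rceil$. Choose $x$ with $m\norm{x}^2=i$ at an angle of at least $\pi/(2r)$ from each line $\R u_j$. There are $v_j\perp u_j$ with $\ip{x,v_j}=1/(2m)$ and $\norm{v_j}\le r/(2m\norm{x})\le\sqrt2\,r/m$. For $v_S=\sum_{j\in S}v_j$ we get
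\[
m\norm{x+v_S}^2=i+|S|+m\norm{v_S}^2,\qquad m\norm{v_S}^2\le2r^4/m\le\tfrac15.
\]
The left-hand side is at most $m/8+r+6/5\le m/2$, so (\ref{eq:alt}) applies. Every term of (\ref{eq:diff}) then has the strict sign $(-1)^i$, a contradiction.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
The upper bounds are in Proposition~\ref{prop:upper}. For the lower bounds, Lemma~\ref{lem:smooth} gives an alternating ridge sum of width $r=W(d,m)$, and $r\ge d$ by Lemma~\ref{lem:plane}. Put $t=m/d^2$ and $\Phi=\min\{m,(md)^{1/3},d\ln(t+2)\}$. We show that $r\ge c_1e^{c_2\Phi}$ in three cases.
\begin{itemize}
\item Suppose $t\le10^{28}$. Let $\Psi=\min\{m,(md)^{1/3},d\}$, so that $\Phi\le65\Psi$. Let $n$ be the largest even integer not exceeding $10^{-12}\Psi$. If $n<200$, then $\Phi$ is bounded and it suffices to take $c_1$ small. Otherwise restrict to a subspace of dimension $d_0=\min\{2\lfloor d/2\rfloor,256n^2\}\ge16n$. We have
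\[
md_0\ge\min\{md/2,\ 256mn^2\}\ge10^{12}n^3\cdot11^2.
\]
Proposition~\ref{prop:param} with $q=11$ gives $r>11^{n/16}=e^{\Omega(\Phi)}$.

\item Suppose $t>10^{28}$ and $d\ge3200$. Let $n$ be the largest even integer not exceeding $d/16$, so that $n\ge\max\{200,d/32\}$. By Bertrand's postulate there is a prime $q$ with $\frac12\cdot10^{-6}\sqrt t<q\le10^{-6}\sqrt t$. Then $q\ge t^{1/4}$ and $10^{12}n^2q^2\le m$. Applying Proposition~\ref{prop:param} in a subspace of dimension $16n$ gives $r>t^{d/2048}=e^{\Omega(\Phi)}$.

\item Suppose $t>10^{28}$ and $d<3200$. Then $\Phi\le3200\ln(m+2)$, and Lemma~\ref{lem:plane} suffices.
\end{itemize}
It remains to derive the listed consequences. If $m\le\sqrt d$, then $\Phi=\Theta(m)$. If $m\ge d^3$, then $m\ge(md)^{1/3}=dt^{1/3}$ and $t\ge m^{1/3}$, so $\Phi=\Theta(d\ln m)$. In all cases $\Phi=\Omega(\min\{m,\sqrt d\})$, so polynomial width forces $m=O(\log d)$. Since $W\ge2$, the factor $c_1$ can be absorbed into the exponent.
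\end{proof}

\subsection{Proofs of Thm.~\ref{thm:sep} and Corollary~\ref{cor:marg}}

\begin{proof}[Proof of Thm.~\ref{thm:sep}]
In the first item, $N$ or $-N$ separates the shells, and $\ln W(d,d^3)=\Theta(d\ln d)$.

For the second item, let $f$ be the piecewise linear interpolant of $t^2$ on $[-1,1]$ with step $1/(2d^2)$. Its error is at most $1/(16d^4)$. A hidden layer of $O(d^3)$ ReLUs computes $m\sum_{l=1}^df(x_l)$, which lies within $\frac14+\frac1{16}<\frac13$ of $i$ on $S_i$. A second layer of $O(m)$ ReLUs applies the piecewise linear function that equals $(-1)^i$ on $[i-\frac13,i+\frac13]$ for $0\le i\le m$ and is linear between these intervals. All weights are polynomially bounded.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:marg}]
Map each pair of probability measures $(\mu_+,\mu_-)$ on the compact sets $X_+,X_-$ to the $r$ differences of their marginals. The image is a convex, weak-$*$ compact subset of the dual of $C([-1,1])^r$. Suppose it does not contain $0$. By the Hahn--Banach theorem, there are continuous profiles whose ridge sum satisfies $\int N\,d\mu_+>\int N\,d\mu_-$ for all pairs. Taking point masses shows that $N$ separates the shells, contrary to $r<W(d,m)$.
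\end{proof}

\section{Proofs from Sec.~\ref{sec:lower} -- Classification Lower Bounds}

Both Proposition~\ref{prop:loc} and Proposition~\ref{prop:rank} use an iterated form of (\ref{eq:diff}). For $k\in\mathbb Z_{\ge0}^r$, write $|k|=\sum_jk_j$.

\begin{lemma}\label{lem:stop}
Let $\ell$ be an integer, and let $D\subseteq\mathbb Z_{\ge0}^r$ contain $0$ and satisfy $|k|<\ell$ for all $k\in D$. There is a multiset $\mathcal K$ of at most $2^{r\ell}$ elements of $(D+\{0,1\}^r)\setminus D$, depending only on $D$, such that
\[
|N(x)|\le\sum_{k\in\mathcal K}\Big|N\Big(x+\sum_jk_jv_j\Big)\Big|
\]
for every ridge sum $N$ of width $r$, all $v_j\perp u_j$ and all $x$.
\end{lemma}

\begin{proof}
Start with $\mathcal K=\{0\}$. In each round, replace every element $k$ that lies in $D$ by the $2^r-1$ elements $k+e$ with $0\ne e\in\{0,1\}^r$. This preserves the inequality, by (\ref{eq:diff}). After $t$ rounds there are at most $2^{rt}$ elements, and those in $D$ have $|k|\ge t$. After $\ell$ rounds none is in $D$.
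\end{proof}

\subsection{Proof of Proposition~\ref{prop:loc}}\label{app:loc}

We first find a polytope with a large facet orthogonal to each given direction.

\begin{lemma}\label{lem:poly}
Let $d\ge4$ be even, let $u_1,\ldots,u_r\in\R^d$ be unit vectors, and put $\rho=r^{-2/d}/35$. There are numbers $b_j>0$, points $c_j$ and orthogonal projections $\Pi_j$ of rank $d/2$ such that for all $j,l\in[r]$,
\[
\Pi_ju_j=0,\qquad\ip{u_j,c_j}=b_j,\qquad|\ip{u_l,c_j}|+\rho\norm{\Pi_ju_l}\le b_l,\qquad\norm{c_j}^2\le\min\{d,\ln(8rd^2)\}.
\]
\end{lemma}

\begin{proof}
For $b\in[0,\sqrt d/2]^r$ let
\[
P(b)=\big\{x\in[-\tfrac12,\tfrac12]^d:\ |\ip{u_j,x}|\le b_j\text{ for all }j\big\}.
\]
Choose $b$ to maximize the continuous function $\vol P(b)-\frac1{r\sqrt d}\sum_jb_j$, and write $P=P(b)$. The value at $b_1=\cdots=b_r=\sqrt d/2$ is $\frac12$, so $\vol P\ge\frac12$. Some coordinate of $u_j$ has absolute value at least $1/\sqrt d$, and integrating along it gives $\vol P\le2b_j\sqrt d$. Hence $b_j\ge1/(4\sqrt d)$.

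Fix $j$, and let $s(t)$ be the $(d-1)$-volume of $P\cap\{\ip{u_j,x}=t\}$. Decreasing $b_j$ by a small $\epsilon$ does not increase the objective, so by symmetry
\[
2\int_{b_j-\epsilon}^{b_j}s(t)\,dt\ge\frac{\epsilon}{r\sqrt d}.
\]
Since $P$ is compact, $s$ is upper semicontinuous. Therefore the facet $F=P\cap\{\ip{u_j,x}=b_j\}$ has $(d-1)$-volume at least $1/(2r\sqrt d)$.

Let $c_j$ be the centroid of $F$. Let $\Sigma$ be the covariance of the uniform distribution on $F$, viewed as an operator on $u_j^\perp$, with eigenvalues $\nu_1\ge\cdots\ge\nu_{d-1}$. Gaussians maximize entropy for a given covariance, so
\[
\det\Sigma\ge(2\pi e)^{-(d-1)}\vol_{d-1}(F)^2\ge(2\pi e)^{-d}(2r\sqrt d)^{-2}.
\]
Also $\tr\Sigma\le d/4\le d/2-1$, so the largest $d/2-1$ eigenvalues have product at most $1$. The other $d/2$ eigenvalues are at most $\nu_{d/2}$. Using $(4d)^{1/d}\le2$, we obtain
\[
\sqrt{\nu_{d/2}}\ge(\det\Sigma)^{1/d}\ge\frac{r^{-2/d}}{4\pi e}\ge\rho.
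\]
A convex body with centroid $0$ and identity covariance contains the unit ball \citep[Thm.~4.1]{KLS}. Let $\Pi_j$ project onto the top $d/2$ eigenvectors of $\Sigma$. Then $c_j+\rho\Pi_jB^d\subseteq F\subseteq P$, which gives the first three claims.

Clearly $\norm{c_j}^2\le d$. The cone $C=\mathrm{conv}(\{0\}\cup F)$ lies in the cube, has volume $b_j\vol_{d-1}(F)/d\ge1/(8rd^2)$, and has centroid $c=\frac d{d+1}c_j$. Jensen's inequality on $C$ and Hoeffding's lemma on the cube give
\[
e^{4\norm{c}^2}\le\frac1{\vol C}\int_Ce^{\ip{4c,x}}dx\le8rd^2\,e^{2\norm{c}^2}.
\]
Thus $\norm{c_j}^2\le2\norm{c}^2\le\ln(8rd^2)$.
\end{proof}

Next, we obtain longer axes by passing to a subspace of smaller dimension.

\begin{lemma}\label{lem:body}
In the setting of Lemma~\ref{lem:poly}, let $p$ be an integer with $p\le d\le p^2$, and suppose that $p=d$ or $p\ge22\ln(rd)$. Put $h=r^{-2/d}\sqrt d/(200p)$. There are a compact convex set $Q\subseteq\frac12B^d$ and a $p$-dimensional subspace $V$, with orthogonal projection $\Pi_V$, such that for every $j$:
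\begin{enumerate}
\item $\tr(\Pi_V\Pi_j)\ge p/4$.
\item For every $x\in Q$ there is $y_j$ with $\ip{u_j,y_j}=\ip{u_j,x}$ and $y_j+\Pi_j\xi\in Q$ for all $\xi\in hB_V$.
\end{enumerate}
\end{lemma}

\begin{proof}
We choose $V$ so that Item 1 holds and
\begin{equation}\label{eq:jl}
\norm{\Pi_V\Pi_ju_l}^2\le\frac{2p}d\norm{\Pi_ju_l}^2\qquad\text{for all }j,l.
\end{equation}
If $p=d$, take $V=\R^d$. Otherwise take $V$ uniformly at random. For a fixed unit vector $v$, each of the events $\norm{\Pi_Vv}^2\le p/(2d)$ and $\norm{\Pi_Vv}^2\ge2p/d$ has probability at most $e^{-p/11}\le(rd)^{-2}$ \citep[Lemma~2.2]{DG}. Apply the first bound to an orthonormal basis of the range of each $\Pi_j$, and the second to the non-zero vectors $\Pi_ju_l$, normalized. There are at most $rd/2+r^2<(rd)^2$ events, so some $V$ avoids them all.

Let $h_0=\rho\sqrt{d/(2p)}$, and let $Q_0$ be the convex hull of the points $\pm c_j+\Pi_j\xi$ with $j\in[r]$ and $\xi\in h_0B_V$. By (\ref{eq:jl}) and Lemma~\ref{lem:poly},
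\[
|\ip{u_l,\pm c_j+\Pi_j\xi}|\le|\ip{u_l,c_j}|+h_0\norm{\Pi_V\Pi_ju_l}\le b_l.
\]
So every $x\in Q_0$ satisfies $|\ip{u_j,x}|\le b_j$. Put $y_j=(\ip{u_j,x}/b_j)c_j$. Then $\ip{u_j,y_j}=\ip{u_j,x}$, and $y_j+\Pi_j\xi$ is a convex combination of $c_j+\Pi_j\xi$ and $-c_j+\Pi_j\xi$. This is Item 2 for $Q_0$ and $h_0$.

Finally, $h_0\le\sqrt p$ because $d\le p^2$. Also $\norm{c_j}\le\sqrt p$, because either $d=p$ or $\ln(8rd^2)\le4\ln(rd)\le p$. Hence $Q=Q_0/(4\sqrt p)$ lies in $\frac12B^d$, and it satisfies Item 2 with radius $h_0/(4\sqrt p)\ge h$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:loc}]
Apply Lemma~\ref{lem:body} with $p=16n$, and note that $28\tau\le h$. Let $x_*$ maximize $|N|$ on $Q$, with value $N_*$, and let $y_j$ be the corresponding points from Item 2.

For $\xi\in hB_V$, the vector $v_j=(y_j+\Pi_j\xi-x_*)/(2r)$ is orthogonal to $u_j$. Apply Lemma~\ref{lem:stop} with $D=\{k:|k|<r\}$. It gives a multiset $\mathcal K$, independent of $\xi$, of at most $2^{r^2}$ indices with $r\le|k|<2r$, such that
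\[
N_*\le\sum_{k\in\mathcal K}|N(x_k+A_k\xi)|,\qquad
x_k=\Big(1-\frac{|k|}{2r}\Big)x_*+\sum_j\frac{k_j}{2r}y_j,\qquad A_k=\sum_j\frac{k_j}{2r}\Pi_j.
\]
Each point $x_k+A_k\xi$ is a convex combination of $x_*$ and the points $y_j+\Pi_j\xi$, so it lies in $Q$. Put $\epsilon=\delta\tau/3$ and average over $\xi\in\epsilon B_V$. For some $k$, writing $x=x_k$ and $A=A_k$, we have
\begin{equation}\label{eq:ell}
x+A(hB_V)\subseteq Q,\qquad\avg_{\xi\in\epsilon B_V}|N(x+A\xi)|\ge2^{-r^2}N_*.
\end{equation}

We now cut a disc out of this ellipsoid. We have $\norm{A}\le1$, and the operator $\Pi_VA$ on $V$ is symmetric and positive semidefinite, with trace at least $p/8=2n$. If $s$ of its eigenvalues are at least $1/16$, then $2n\le s+(16n-s)/16$, so $s\ge n+1$. On the span $V'$ of the corresponding eigenvectors, $\norm{A\xi}\ge\norm{\xi}/16$. Let $E$ be an $n$-dimensional subspace of $A(V')\cap x^\perp$. The inverse map $A^{-1}:E\to V'$ has norm at most $16$.

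For $y\in\frac\epsilon{16}B_E$, the ball $A^{-1}y+2\epsilon B_V$ contains $\epsilon B_V$. So (\ref{eq:ell}) gives
\[
\avg_{\xi\in2\epsilon B_V}|N(x+A\xi+y)|\ge2^{-p-r^2}N_*.
\]
Averaging over $y$ and exchanging the two averages, we find $\xi_0\in2\epsilon B_V$ with
\[
\avg_{y\in\frac\epsilon{16}B_E}|N(x+A\xi_0+y)|\ge2^{-p-r^2}N_*.
\]
Let $y_0$ be the projection of $A\xi_0$ onto $E$, and put $z=x+A\xi_0-y_0\in E^\perp$. Since $\norm{y_0}\le2\epsilon$, the ball $y_0+\frac\epsilon{16}B_E$ lies in $3\epsilon B_E=\delta\tau B_E$. It occupies a fraction $48^{-n}\ge2^{-p}$ of the volume, and so
\[
\avg_{y\in\delta\tau B_E}|N(z+y)|\ge2^{-r^2-32n}N_*.
\]
Finally, for $y\in\tau B_E$ we have $z+y=x+A\xi$ with $\xi=\xi_0+A^{-1}(y-y_0)\in V$, and
\[
\norm{\xi}\le2\epsilon+16(\tau+2\epsilon)\le28\tau\le h.
\]
By (\ref{eq:ell}), $z+y\in Q\subseteq\frac12B^d$, and hence $|N(z+y)|\le N_*$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rank}}\label{app:rank}

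Identify $\R^n$ with $\mathbb C^{n/2}$, and let $\omega=e^{\pi\mathrm i/\Delta}$. Let $X,Y$ be independent and uniform in $\frac12B^n$. Define
\begin{gather*}
G(w)=\sum_{t=0}^{2\Delta-1}H(\omega^tw),\qquad L=\Delta^2(K+r^3\Delta+3n\Delta),\qquad\kappa(x,x')=(1-\norm{x-x'}^2)^L,\\
M(x,y)=\E\big[\kappa(x,X)\,\kappa(y,Y)\,G(X+Y)\big].
\end{gather*}
Then $G$ is a continuous ridge sum of width $2\Delta r$, and $|G|\le2\Delta$ on $B^n$.

\medskip\noindent\textbf{The rank.} Consider one term $g(\ip{u,\cdot})$ of $G$. Given $\ip{u,X}=t$, we have $X=tu+\sqrt{1/4-t^2}\,Z$, where $Z$ is uniform in the unit ball of $u^\perp$. Monomials of odd degree in $Z$ have mean zero. Since $\kappa(x,\cdot)$ is a polynomial of degree $2L$, it follows that
\[
\E\big[\kappa(x,X)\mid\ip{u,X}=t\big]=\sum_{i=0}^{2L}\alpha_i(x)t^i
\]
for some functions $\alpha_i$. By independence, the contribution of this term to $M$ is
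\[
\sum_{i=0}^{2L}\alpha_i(x)\,\E\big[\ip{u,X}^i\,\kappa(y,Y)\,g(\ip{u,X}+\ip{u,Y})\big],
\]
which has rank at most $2L+1$. So $M$ has rank at most $2\Delta r(2L+1)\le6r\Delta L$, as claimed.

\medskip\noindent\textbf{Mass near the point $x+y$.} Fix $x,y,s$ as in the statement, and put $w=x+y$, so that $0<\norm{w}\le\frac12$. On the ball $w+10\delta B^n$, every summand of $sG$ is positive. We claim that there is $w'$ with
\begin{equation}\label{eq:mass}
\norm{w'-w}\le2\delta,\qquad\avg_{w'+\delta B^n}sG\ge2^{-K-r^3\Delta}.
\end{equation}
For each $j$, the real plane $\mathbb Cw$ contains a line orthogonal to the direction $u_j$ of $H$. Choose a unit vector $e$ in this plane at an angle of at least $\pi/(2r)$ from the in-plane normal of each such line. We can then pick $v_j\in\mathbb Cw$ with $v_j\perp u_j$, $\norm{v_j}=\delta/r$ and $\ip{v_j,e}\ge\delta/r^2$.

Let $D=\{k:\norm{\sum_jk_jv_j}<\norm{w}\}$. It contains $0$, and taking the inner product with $e$ shows that $|k|<r^2\Delta$ on $D$. Apply Lemma~\ref{lem:stop} to $H$, and average over the base point in $\delta B^n$. We obtain $w''=\sum_jk_jv_j\in\mathbb Cw$ such that
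\[
\norm{w}\le\norm{w''}\le\norm{w}+\delta,\qquad\avg_{w''+\delta B^n}|H|\ge2^{-K-r^3\Delta}.
\]
For some $t$, the angle between $w'=\omega^{-t}w''$ and $w$ is at most $\pi\delta/2$. Then $\norm{w'-w}\le\delta+\pi\delta/4\le2\delta$. On $w'+\delta B^n$ we have $sG\ge|H(\omega^t\,\cdot)|$, which proves (\ref{eq:mass}).

\medskip\noindent\textbf{The sign.} Both kernels in the definition of $M$ take values in $[0,1]$. Let $\mathcal A$ be the event that $\norm{X-x}\le5\delta$ and $\norm{Y-y}\le5\delta$. On $\mathcal A$ we have $sG(X+Y)>0$. Off $\mathcal A$, the integrand has absolute value at most $2\Delta(1-25\delta^2)^L$.

Consider all pairs $(X,Y)$ with $X\in x+\delta B^n$ and $X+Y\in w'+\delta B^n$. They satisfy $\norm{Y-y}\le4\delta$, so they lie in $\frac12B^n\times\frac12B^n$ and in $\mathcal A$. They form an event of probability $(2\delta)^{2n}$. On this event $X+Y$ is uniform in $w'+\delta B^n$, and the product of the kernels is at least $(1-17\delta^2)^L$. By (\ref{eq:mass}),
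\[
sM(x,y)\ge(1-17\delta^2)^L\,\delta^{2n}\,2^{-K-r^3\Delta}-2\Delta(1-25\delta^2)^L.
\]
We have $(1-25\delta^2)/(1-17\delta^2)\le e^{-8\delta^2}$ and $2\Delta^{2n+1}\le2^{3n\Delta}$. The ratio of the second term to the first is therefore at most $2^{\delta^2L}e^{-8\delta^2L}<1$, and $sM(x,y)>0$. \qed

\subsection{Proofs of Propositions~\ref{prop:forster} and \ref{prop:param}}\label{app:sign}

We use Forster's theorem \citep{For} in the following form. Suppose that a finite family of at least $R$ vectors $\alpha_a\in\R^R$ has every $R$ of its members linearly independent. Then there is an invertible matrix $T$ such that the unit vectors $\hat\alpha_a=T\alpha_a/\norm{T\alpha_a}$ satisfy $\E_a[\hat\alpha_a\hat\alpha_a^\top]=I/R$, where $a$ is uniform.

\begin{proof}[Proof of Proposition~\ref{prop:forster}]
Let $R$ be the rank, and write $M_{ab}=\ip{\alpha_a,\beta_b}$ in $\R^R$. Each $\beta_b$ is non-zero, because $M_{0b}>0$. Perturb the $\alpha_a$ into general position while keeping the prescribed signs. Apply $T$ to the $\alpha_a$ and $(T^\top)^{-1}$ to the $\beta_b$, and normalize. We may thus assume that all the vectors have unit length, so that $|M_{ab}|\le1$, and that $\E[M_{ab}^2]=1/R$ for independent uniform $a,b$.

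For $t\ne0$ in $\mathbb F_q$, the matrix $(e^{2\pi\mathrm it\ip{a,b}/q})_{a,b}$ has spectral norm $q^{k/2}$. Hence
\[
\big|\E[e^{2\pi\mathrm it\ip{a,b}/q}f_{ab}]\big|\le q^{-k/2}
\]
whenever $f_{ab}$ is the inner product of a unit vector depending on $a$ and a unit vector depending on $b$. This covers $f_{ab}=M_{ab}$ and also $f_{ab}=M_{ab}^2=\ip{\alpha_a^{\otimes2},\beta_b^{\otimes2}}$.

Let $I_+$ and $I_-$ be the indicators of $\ip{a,b}=0$ and $\ip{a,b}=(q-1)/2$. Expanding them in characters gives $|\E[I_\pm f]-\E[f]/q|\le q^{-k/2}$ for both choices of $f$. Therefore
\[
2q^{-k/2}\ge\E[(I_+-I_-)M_{ab}]=\E[(I_++I_-)|M_{ab}|]\ge\E[(I_++I_-)M_{ab}^2]\ge\frac2{qR}-2q^{-k/2},
\]
which rearranges to $R\ge\frac12q^{k/2-1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:param}]
Suppose that $N$ is alternating and has width $r\le q^{n/16}$. Put
\[
\mu=16nq,\qquad\tau=\sqrt{\mu/m},\qquad\Delta=150\mu,\qquad\delta=1/\Delta,\qquad K=r^2+32n.
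\]
We check the hypotheses of Proposition~\ref{prop:loc}. If $d\ne16n$, then $q=11$, and
\[
22\ln(rd)\le4n+22\ln(256n^2)\le16n.
\]
Also $r^{4/d}\le q$, so $md\ge10^{12}n^3q^2$ implies $\tau^2\le r^{-4/d}d/(10^{10}n^2)$.

Let $z$ and $E$ be as in that proposition. Identify $E$ with $\R^n$, and put $H(w)=N(z+\tau w)$ and $\theta=m\norm{z}^2$. Since $z\perp E$, we have $m\norm{z+\tau w}^2=\theta+\mu\norm{w}^2$. So for every integer $i$,
\begin{equation}\label{eq:H}
(-1)^iH(w)>0\qquad\text{whenever }w\in B^n\text{ and }\big|\theta+\mu\norm{w}^2-i\big|\le\tfrac15.
\end{equation}
As $\mu\ge1$, this shows that $H$ is not identically zero on $B^n$. Divide $H$ by $\max_{B^n}|H|$. It then satisfies the hypotheses of Proposition~\ref{prop:rank}. Since $K+r^3\Delta+3n\Delta\le4nr^3\Delta$, the resulting function $M$ has rank at most $24n\Delta^4r^4$.

Let $k=n-2$. Choose a real $\Lambda\in[kq^2,kq^2+q]$ for which $\theta+2\Lambda/q$ is an even integer. For $a,b\in\{0,\ldots,q-1\}^k$, define
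\[
x_a=\frac1{\sqrt{q\mu}}\Big(a,\sqrt{\Lambda-\norm{a}^2},0\Big),\qquad
y_b=\frac1{\sqrt{q\mu}}\Big(b,0,\sqrt{\Lambda-\norm{b}^2}\Big).
\]
These vectors have squared norm $\Lambda/(q\mu)\le1/16$. Moreover $x_a+y_b\ne0$, and
\[
\theta+\mu\norm{x_a+y_b}^2=\theta+\frac{2\Lambda}q+\frac{2\ip{a,b}}q.
\]
This is an even integer if $\ip{a,b}\equiv0\pmod q$. It is within $1/q\le1/11$ of an odd integer if $\ip{a,b}\equiv(q-1)/2$. If $\big|\norm{w}-\norm{x_a+y_b}\big|\le10\delta$, then $w\in B^n$, and $\mu\norm{w}^2$ differs from $\mu\norm{x_a+y_b}^2$ by at most $10\delta(1+10\delta)\mu\le1/10$.

Since $\frac1{10}+\frac1{11}<\frac15$, (\ref{eq:H}) and Proposition~\ref{prop:rank} show that the matrix $M(x_a,y_b)$ has the signs required in Proposition~\ref{prop:forster}. Thus
\[
\tfrac12q^{n/2-2}\le24n(2400nq)^4r^4\le10^{15}n^5q^{n/4+4}.
\]
This says that $q^{n/4-6}\le2\cdot10^{15}n^5$, which is false for $q\ge11$ and $n\ge200$.
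\end{proof}

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

We begin with the random features. Define
\[
f(y)=\prod_{l=1}^m\big(y-e^{-(l-1/2)/m}\big)=\sum_{k=0}^ma_ky^k,\qquad g(t)=\sum_{k=0}^ma_k\cos(\sqrt{2k}\,t).
\]
Since $\sum_k|a_k|\le2^m$, the function $g$ is $\lambda$-Lipschitz with $\lambda=2^m\sqrt{2m}$. For a standard Gaussian vector $U$ we have $\E[g(\ip{U,x})]=f(e^{-\norm{x}^2})$.

Let $x\in S_i$. Exactly the first $i$ factors of $f(e^{-\norm{x}^2})$ are negative. The $l$-th factor has absolute value at least $|m\norm{x}^2-l+\frac12|/(em)$. The numerator is at least $(i-l+1)/4$ for $l\le i$, and at least $(l-i)/4$ for $l>i$. Hence
\[
(-1)^if(e^{-\norm{x}^2})\ge\frac{i!\,(m-i)!}{(4em)^m}\ge\frac{m!}{(8em)^m}\ge\gamma,\qquad\text{where }\gamma=(8e^2)^{-m}.
\]
Let $U_1,\ldots,U_r$ be independent copies of $U$. Symmetrization and the contraction inequality \citep[Thm.~4.12]{LT}, applied to $g-g(0)$, give
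\[
\E\sup_{x\in B^d}\Big|\frac1r\sum_{j=1}^rg(\ip{U_j,x})-f(e^{-\norm{x}^2})\Big|\le\frac{4\lambda}r\,\E\Big\|\sum_{j=1}^rU_j\Big\|\le4\lambda\sqrt{\frac dr}.
\]
Take $r=\lceil(48\lambda/\gamma)^2d\rceil=de^{O(m)}$. By Markov's inequality, there is an outcome in which the supremum is at most $\gamma/4$ and $\sum_j\norm{U_j}\le3r\sqrt d$. The corresponding ridge sum separates the shells.

To obtain a ReLU network, replace $g$ in the $j$-th term by a piecewise linear interpolant on $[-\norm{U_j},\norm{U_j}]$ with error at most $\gamma/4$. This takes $O(1+\lambda\norm{U_j}/\gamma)$ neurons and preserves the signs on the shells. The total width is $d^{3/2}e^{O(m)}$.

For the remaining bound, note that the polynomial $\prod_{l=1}^m(l-\frac12-m\norm{x}^2)$ has degree $2m$ and has sign $(-1)^i$ on $S_i$. It suffices to show that for each $\ell\le2m$, the powers $\ip{(1,a),x}^\ell$ with $a\in\{0,\ldots,2m\}^{d-1}$ span the homogeneous polynomials of degree $\ell$. Take a linear functional that vanishes on all these powers. Its value on $\ip{(1,a),x}^\ell$ is a polynomial in $a$ of degree at most $2m$ that vanishes on the grid, and so it is identically zero. The coefficients of this polynomial are positive multiples of the values of the functional on the monomials. Hence the functional is zero, and $W(d,m)\le(2m+1)^{d-1}$. \qed

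\end{document}
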